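\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\title{Exactly Diagonally Dominant Finite Element Systems\\ by Nonobtuse Refinement of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand\R{{\mathbb{R}}}
\newcommand\T{{\mathcal T}}
\newcommand\sd{\operatorname{sd}}

\begin{document}
\maketitle

\begin{abstract}
We consider simplicial meshes in any fixed dimension $d$. Our main result is that a mesh with $m$ elements has a conforming refinement into at most $\rho^E m$ path simplices, and hence with no obtuse dihedral angle. Here $\rho\ge2$ bounds the aspect ratios and the size ratios of touching elements, and $E$ depends only on $d$. The refined mesh is again well shaped, and for fixed $d$ and $\rho$ a local rule computes it in linear time. On this mesh the stiffness matrix of linear finite elements is exactly a weighted graph Laplacian, for every positive scalar conductivity. We also show that a factor of order $\rho^{1/3}$ in the number of elements is sometimes necessary. The constants in the construction are large, and we make no claim of practical efficiency.
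\end{abstract}

\section{Introduction}
\label{sec:intro}

Symmetric diagonally dominant systems can be solved in nearly linear time \cite{ST}. The finite element stiffness matrix $K$ of $\nabla\cdot(\theta\nabla u)=-f$, with scalar conductivity $\theta>0$, usually lies outside this class. Boman, Hendrickson and Vavasis \cite{BHV} proved that it is approximated by a diagonally dominant matrix $\bar K$, with a relative condition number $\kappa(K,\bar K)$ governed by the mesh quality. They closed by asking whether a mesh generator could be designed to make this number small.

We show that for linear elements the best possible value, $\kappa(K,\bar K)=1$, can be reached in every dimension by refining the output of any well-shaped mesh generator by a constant factor. Each element is divided into path simplices, also called orthoschemes, and the divisions of neighboring elements match. The number and shape of the parts are bounded by a power of a local mesh quality measure. So among well-shaped meshes, forbidding obtuse dihedral angles costs only a constant factor in size. The precise statement is Theorem~\ref{thm:main}.

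Our analysis is as follows. Section~\ref{sec:centered} shows that a triangulation by approximate orthoschemes can be subdivided into exact ones, which allows us to work with curved regions. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:layer} and~\ref{sec:glue} show that two unrelated meshes of a hypersurface can be joined by a thin layer, given the theorem one dimension lower. Sections~\ref{sec:height} and~\ref{sec:proof} cut the domain along orthogonal hypersurfaces into near-products, which are meshed separately and then joined. Section~\ref{sec:algo} reduces the construction to a finite table, and Section~\ref{sec:lower} gives the lower bound.

In the plane, nonobtuse triangulation is well understood. Existence is due to Burago and Zalgaller \cite{BZ} and to Baker, Grosse and Rafferty \cite{BGR}. Size bounds are due to Bern, Mitchell and Ruppert \cite{BMR} for polygons and to Bishop \cite{BishopPSLG} for straight-line graphs. In higher dimensions there are constructions for point sets \cite{BCER} and for special solids \cite{KPP}, and rules for refining certain meshes that are already nonobtuse; see the survey \cite{BKKS}. In contrast to these, we start from an arbitrary mesh.

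The closest earlier result is the recent proof by Lotz \cite{Lotz} of Hadwiger's conjecture that every simplex can be dissected into finitely many orthoschemes. The parts of a dissection need not meet face to face, and dissections of neighboring elements need not agree, so that theorem does not supply a finite element mesh. Our subject is conformity across a whole mesh, with bounds on size and shape that are independent of the number of elements. On the algebraic side, Avron et al.\ \cite{Avron} find nearly optimal diagonally dominant approximations of given element matrices; they leave the mesh unchanged.

\section{Centered complexes}
\label{sec:centered}

Fix $d$ and a parameter $C\ge2$. A quantity is \emph{bounded} if it is at most $C^E$ for some $E$ depending only on $d$. A positive quantity is \emph{bounded below} if its reciprocal is bounded. The constants in $O(\cdot)$ are bounded, and \emph{small} means less than a threshold that is bounded below. Each lemma turns bounded data into bounded conclusions, and the number of successive applications will depend only on $d$.

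A \emph{complex} is a finite set of convex polytopes, its \emph{cells}, glued along faces by affine maps. Its maximal cells have a common dimension, at most $d$. It need not be a manifold or lie in $\R^d$. It is \emph{flat} if the cells carry Euclidean metrics that agree on shared faces.

A simplicial complex is \emph{colored} if its vertices have colors in $\{0,\dots,d\}$, distinct within each simplex. We list the vertices $v_0,\dots,v_k$ of a simplex by increasing color and call the vectors $v_j-v_{j-1}$ its \emph{legs}. An \emph{orthoscheme} is a simplex with mutually orthogonal legs. Its faces are again orthoschemes.

A \emph{centering} of a flat complex is a continuous function $q$ whose restriction to each cell $F$ has the form $|x-c_F|^2+\mathrm{const}$, with the \emph{center} $c_F$ in the relative interior of $F$. The \emph{flag subdivision}, written $\sd$, has a simplex $(c_{F_0},\dots,c_{F_k})$ for each chain of cells $F_0\subset\dots\subset F_k$. The color of $c_F$ is $\dim F$. This construction is classical. Centerings are a form of the perfectly centered polytopes of \cite{FW}, and of the well-centered and weighted triangulations of \cite{VHGR,HOT}.

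\begin{lemma}
\label{lem:flag}
The flag subdivision of a complex with a centering consists of orthoschemes.
\end{lemma}
\begin{proof}
If $G\subset F$, then $c_G$ minimizes $|x-c_F|^2$ over the affine hull of $G$. Hence $c_{F_j}-c_{F_{j-1}}$ is orthogonal to $F_{j-1}$, which contains all earlier legs.
\end{proof}

On a flat simplicial complex, any vertex \emph{weights} $w_v$ determine a unique continuous $q$ of the above form with $q(v)=w_v$, except that the centers may lie outside their cells. The center $c$ of $(v_0,\dots,v_k)$ solves
\begin{equation}
2\langle c-v_0,\,v_j-v_0\rangle=|v_j-v_0|^2-w_j+w_0,\qquad j=1,\dots,k.
\label{eq:center}
\end{equation}

A simplex is \emph{$B$-regular at scale $h$} if its diameter is at most $Bh$ and its altitudes are at least $h/B$. A weighted simplex is \emph{$B$-centered at scale $h$} if in addition $|w_j|\le Bh^2$, and the center of each of its faces has all barycentric coordinates in that face at least $1/B$. We say \emph{regular} or \emph{centered} when $B$ is bounded. The \emph{defect} of a colored simplex at scale $h$ is the largest absolute inner product of two distinct legs, divided by $h^2$.

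\begin{lemma}
\label{lem:stable}
Suppose a simplex is centered at scale $h$, and its squared edge lengths and weights are changed by at most $\eta h^2$, with $\eta$ small. Then it remains centered, and the barycentric coordinates of the centers change by $O(\eta)$.
\end{lemma}
\begin{proof}
In barycentric coordinates, \eqref{eq:center} divided by $h^2$ is a linear system with bounded data. Its matrix is twice a Gram matrix and has bounded inverse. The data change by $O(\eta)$.
\end{proof}

\begin{lemma}
\label{lem:weights}
Suppose a colored simplex is $B$-regular at scale $h$, with $B\ge2$ bounded, and let $M=4B^4$. Give each vertex of color $i$ the weight $h^2M^{i-d-1}$. If the defect is small, then the simplex is centered at scale $h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stable} it suffices to treat an exact orthoscheme with legs $e_1,\dots,e_k$ of lengths in $[h/B,Bh]$. This covers the faces as well. By \eqref{eq:center}, the center is
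\[
v_0+\sum_j\left(\tfrac12-u_j\right)e_j,\qquad u_j=\frac{w_j-w_{j-1}}{2|e_j|^2}\in\left[\frac{w_j}{4B^2h^2},\ \frac{B^2w_j}{2h^2}\right].
\]
Since $w_{j+1}\ge Mw_j$, we have $u_{j+1}\ge2u_j$. Also $u_k\le1/8$, and $u_1$ is bounded below. The barycentric coordinates of the center are $\frac12+u_1$, the differences $u_{j+1}-u_j$, and $\frac12-u_k$. All are bounded below.
\end{proof}

These weights depend only on colors, so they are consistent over a whole complex. Lemmas~\ref{lem:flag} and~\ref{lem:weights} therefore turn approximate orthoschemes into exact ones.

We also use the \emph{staircase product} of two colored complexes. Its simplices are the chains of vertex pairs that lie in one product cell and are nondecreasing in both colors. The color of a pair is the sum of its two colors. The legs of a maximal simplex are the legs of two factor simplices in some order, so an orthogonal product of orthoschemes is triangulated by orthoschemes.

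\section{The mesh refinement}
\label{sec:main}

A \emph{mesh} $\T$ is a finite face-to-face collection of straight $d$-simplices in $\R^d$, called elements. A \emph{refinement} is a mesh of the same set, each of whose elements lies in an element of $\T$. Our quality measure is
\[
\rho(\T)=\max_{\tau\cap\tau'\ne\emptyset}\ \frac{\text{diameter of }\tau}{\text{least altitude of }\tau'},
\]
where the elements $\tau$ and $\tau'$ may coincide.

\begin{theorem}
\label{thm:main}
For each $d$ there is an exponent $E$ with the following property. Let $\rho\ge2$, and let $\T$ be a mesh in $\R^d$ with $\rho(\T)\le\rho$. Then $\T$ has a refinement $\T^*$ such that
\begin{itemize}
\item every element of $\T^*$ is an orthoscheme;
\item each element of $\T$ is divided into at most $\rho^E$ parts, and $\rho(\T^*)\le\rho^E$;
\item the division of an element depends only on the elements touching it, and is computed in at most $\rho^E$ arithmetic operations from a finite table that depends only on $d$ and $\rho$.
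\end{itemize}
\end{theorem}

The refinement factor does not depend on the number of elements, on the ratio of the largest element to the smallest, or otherwise on the shape or topology of the domain.

\begin{corollary}
\label{cor:fem}
For every integrable scalar conductivity $\theta>0$, the stiffness matrix of linear elements on $\T^*$ is $K=A^TDA$. Here $D$ is positive diagonal, and $A$ is the incidence matrix of a multigraph with the columns of the Dirichlet nodes deleted. The same holds under any quadrature rule with positive weights.
\end{corollary}
\begin{proof}
If $u$ is linear on an orthoscheme $\tau$ with legs $e_j=v_j-v_{j-1}$, then
\[
\int_\tau\theta|\nabla u|^2=\Big(\int_\tau\theta\Big)\sum_{j=1}^d\frac{(u(v_j)-u(v_{j-1}))^2}{|e_j|^2}.
\]
Take one arc for each leg of each element. Quadrature changes only the positive factor $\int_\tau\theta$.
\end{proof}

Thus $K$ is itself diagonally dominant, and the solver of \cite{ST} applies to it directly. The same formula shows that orthoschemes have no obtuse dihedral angles, which is the usual hypothesis for the discrete maximum principle \cite{BKKS}. The finite element space of $\T^*$ contains that of $\T$, so no approximation power is lost.

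A bound on aspect ratios alone, as provided for instance by \cite{MV}, also gives a constant refinement factor. Indeed, it limits the number of elements at a vertex, and elements that share an edge have comparable sizes. Group the elements at each vertex $v$ into classes connected through edges at $v$, and give each class its own copy of $v$. The quality measure of the resulting complex is controlled by $d$ and the aspect ratio. Our proof does not use the embedding in $\R^d$, and a subdivision of this complex is a refinement of the original mesh.

Most of the work goes into the following uniform statement about abstract complexes. A \emph{linear subdivision} divides the cells into straight simplices that meet face to face.

\begin{theorem}
\label{thm:uniform}
For each $d$ there is an $E$ such that every $d$-dimensional flat simplicial complex whose simplices are $C$-regular at scale $h$, with $C\ge2$, has a weighted linear subdivision whose simplices are $C^E$-centered at scale $h$.
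\end{theorem}

For $d\le1$, zero weights suffice. In Sections~\ref{sec:layer}--\ref{sec:proof} we take $d\ge2$ and assume the theorem in all lower dimensions.

\section{The transition layer}
\label{sec:layer}

The next lemma passes from a centered triangulation to a centered subdivision of it within a layer of thickness $O(h)$. The two sets of weights need not be related.

\begin{lemma}
\label{lem:layer}
Let $T$ be a flat simplicial complex of dimension $d-1$, and let $T'$ be a linear subdivision of it. Suppose both are weighted and centered at scale $h$. For some bounded $\Lambda$, the product $T\times[-\Lambda h,2h]$ has a colored linear subdivision into orthoschemes that are regular at scale $h$. It restricts to $\sd T$ on the bottom and to $\sd T'$ on the top.
\end{lemma}
\begin{proof}
Scale so that $h=1$. Let $q,q'$ be the two centerings, with centers $c_\sigma$ for $\sigma\in T$ and $c'_\tau$ for $\tau\in T'$. Put
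\[
q^-(y,z)=q(y)+(z-1)^2+2\Lambda z,\qquad q^+(y,z)=q'(y)+(z-1)^2.
\]
These agree on the graph of $\zeta=(q'-q)/(2\Lambda)$. The function $\zeta$ is affine on each $\tau$, and its values and gradients are $O(1/\Lambda)$.

We claim that $\zeta$ is concave on each $\sigma$, with a strict crease between adjacent maximal simplices $\tau_1,\tau_2$ of $T'|_\sigma$. Let $n$ be the unit normal of their common facet, pointing into $\tau_2$. Across this facet, the derivative of $q'$ in direction $n$ jumps by $-2\langle c'_{\tau_2}-c'_{\tau_1},n\rangle$. This is negative, since the centers lie strictly on opposite sides. As $q$ is smooth on $\sigma$, the claim follows. (This is the familiar reason why well-centered triangulations are Delaunay \cite{VHGR}.)

The following convex polytopes therefore form a complex that subdivides the product:
\begin{itemize}
\item for each $\sigma$, the bottom cell $\sigma\times\{-\Lambda\}$ and the lower column $\{y\in\sigma,\ -\Lambda\le z\le\zeta(y)\}$;
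\item for each $\tau$, the roof $\{y\in\tau,\ z=\zeta(y)\}$, the upper column $\{y\in\tau,\ \zeta(y)\le z\le2\}$, and the top cell $\tau\times\{2\}$.
\end{itemize}
Use $q^-$ below the graph and $q^+$ above it. The centers of the bottom cell, lower column, upper column and top cell are
\[
(c_\sigma,-\Lambda),\qquad(c_\sigma,1-\Lambda),\qquad(c'_\tau,1),\qquad(c'_\tau,2).
\]
The center of a roof lies over the minimizer of $|y-c'_\tau|^2+(\zeta(y)-1)^2$ on the affine hull of $\tau$. Comparison with $y=c'_\tau$ gives $|\zeta-1|\le2$ at the minimizer, so there
\[
y-c'_\tau=(1-\zeta(y))\nabla\zeta=O(1/\Lambda).
\]

For a large enough bounded $\Lambda$, each center thus lies inside its cell, at a distance bounded below from the affine hull of each facet. Take the flag subdivision. By Lemma~\ref{lem:flag} it consists of orthoschemes. Their legs are bounded above and below, so they are regular.
\end{proof}

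\section{Curved pieces and gluing}
\label{sec:glue}

A \emph{model complex} consists of copies of one polytope $\Pi$, glued along faces by the identity map. For each $d$ only finitely many $\Pi$ occur. They are products of simplices and of slices of simplices, and they have rational vertices. A \emph{metric} $g$ is a Riemannian metric on each cell, agreeing on shared faces, with bounded Lipschitz constant and with eigenvalues bounded above and below.

A continuous map is \emph{tame} if it has bounded $C^{1,1}$ norm on each cell. A \emph{piece} is a closed subset of a model complex with a metric that meets each maximal cell in a manifold with corners of full dimension, or not at all. We require tame local coordinates of radius bounded below. The closed faces of these manifolds, including the manifolds themselves, are the \emph{faces} of the piece, and we require them to be orientable. A \emph{chart} is a tame homeomorphism with tame inverse that takes faces to faces. The sets used below are cut out by tame functions whose gradients are bounded below and tangent to the earlier faces, so they are pieces by the implicit function theorem.

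An \emph{$h$-triangulation} of a piece is a topological triangulation in which each face is a subcomplex, together with a \emph{position} for each vertex in the smallest face containing that vertex. We impose two conditions.
\begin{enumerate}
\item[(i)] The positions of the vertices of each simplex span a straight simplex in the surrounding cell that is regular at scale $h$.
\item[(ii)] If a simplex lies in a face $F$ of the same dimension, then its straight simplex, projected to the tangent space of $F$ at one of its vertices, has the same orientation in $F$ as the topological simplex.
\end{enumerate}
Straight simplices are measured in the metric $g$ frozen at one of their vertices. The choice of vertex affects squared lengths by $O(h^3)$. An \emph{$h$-mesh} is an $h$-triangulation with weights that make all simplices centered at scale $h$. A piece is \emph{meshable} if it has an $h$-mesh for every small $h$, with bounds independent of $h$.

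A tame map is affine up to $O(h^2)$ on sets of diameter $O(h)$. Together with Section~\ref{sec:centered}, this gives the following facts.
\begin{itemize}
\item Isometric charts carry $h$-meshes to $h$-meshes.
\item An $h$-mesh remains one if its positions are moved within their faces by a small multiple of $h$.
\item An $h$-mesh has a flag subdivision, which is a colored $h$-triangulation of defect $O(h)$. Here each center is moved by $O(h^2)$ onto its face.
\item A colored $h$-triangulation of small defect can be weighted to give an $h$-mesh.
\end{itemize}

Condition (ii) is used through a standard degree argument.

\begin{lemma}
\label{lem:degree}
Suppose a complex has a topological triangulation with positions as above. If the straight simplices are nondegenerate and satisfy \textup{(ii)}, then they form a linear subdivision.
\end{lemma}
\begin{proof}
Let $p$ be the simplexwise linear map defined by the positions. By induction on dimension, $p$ is a homeomorphism on the boundary of a cell $F$. It maps each face of $F$ into itself, so the straight-line homotopy to the identity shows that it has degree one on $F$. By (ii), almost every point of $F$ then has exactly one preimage. The fibers are finite and the local degree at each interior point is positive, so $p$ is open on the interior of $F$. Hence it maps the interior injectively into the interior, and it is a homeomorphism of $F$.
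\end{proof}

Suppose a linear subdivision of a model complex is regular at scale $h$. Give each edge its length in the metric $g$ at its midpoint. For small $h$ this defines the \emph{flat approximation}, a flat metric that differs from $g$ by $O(h)$.

\begin{lemma}
\label{lem:model}
If Theorem~$\ref{thm:uniform}$ holds in dimension $k$, then every $k$-dimensional model complex with a metric is meshable.
\end{lemma}
\begin{proof}
Take an edgewise subdivision \cite{EG} at scale $h$ of a fixed triangulation of $\Pi$, subdivide it barycentrically, and copy it to all cells. The result is simplicial and regular at scale $h$. Apply Theorem~\ref{thm:uniform} to its flat approximation, and return to $g$ by Lemma~\ref{lem:stable}.
\end{proof}

A \emph{cut} of a piece $Q$ is a level set $\Sigma$ of a tame function $u$, defined within a distance bounded below of $\Sigma$, with two properties. First, $\nabla u$ is bounded below and tangent to every face of $Q$. Second, $\Sigma$ is the image of a model complex under a chart. By tangency, the gradients computed in different cells agree on shared faces.

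\begin{lemma}
\label{lem:glue}
Suppose a $d$-dimensional piece $Q$ is divided into meshable parts by cuts whose mutual distances are bounded below. Then $Q$ is meshable.
\end{lemma}
\begin{proof}
Take an $h$-mesh of each part. We describe the construction at one cut $\Sigma$; it is carried out at all cuts at once. Identify $\Sigma$ with a model complex $Y$ carrying the induced metric. The two sides induce $h$-meshes $T^-$ and $T^+$ of $Y$.

\emph{Step 1: a common subdivision.}
Let $n$ be a multiple of the denominators of the vertices of $\Pi$, with $nh$ large but bounded. Move each position on $Y$, within its face, by $O(1/n)$ to a point whose coordinates are multiples of $1/n$. The parts still have $h$-meshes. By Lemma~\ref{lem:degree}, $T^-$ and $T^+$ define linear subdivisions of $Y$.

Let $T^\circ$ be the barycentric subdivision of their overlay. After translation and scaling by $n$, a cell of the overlay is the intersection of two simplices with bounded integer coordinates. Its number of vertices is limited by $d$. By Cramer's rule, the vertices of each simplex of $T^\circ$ have a bounded common denominator. The volume of that simplex is therefore bounded below, so $T^\circ$ is regular at scale $h$.

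Apply Theorem~\ref{thm:uniform} in dimension $d-1$ to the flat approximation of $T^\circ$. This gives a centered common subdivision $T'$ of $T^-$ and $T^+$. By Lemma~\ref{lem:stable}, for small $h$ it is also centered in the flat approximations of $T^-$ and of $T^+$.

\emph{Step 2: a collar.}
Apply Lemma~\ref{lem:layer} to $(T^-,T')$ and to $(T^+,T')$, and join the two layers along their tops. The two copies of $\sd T'$ are combinatorially the same, and their vertices differ by $O(h^2)$; use either set of positions. We obtain a colored triangulation of $Y\times[0,L]$, where $L=O(h)$, with ends $\sd T^-$ and $\sd T^+$. It is regular at scale $h$ and has defect $O(h)$ in the metric $g|_Y+dz^2$.

\emph{Step 3: insertion.}
Replace the mesh of each part by its flag subdivision. Let $\Phi_z$ be the flow of $\nabla u/|\nabla u|$, cut off at a distance bounded below from $\Sigma$. This field is Lipschitz and tangent to the faces, so its flow preserves them. Move the side where $u$ is larger by $\Phi_L$, and place the collar vertex $(y,z)$ at $\Phi_z(y)$. At the ends of the collar, keep the positions from the two parts; this is a change of $O(h^2)$.

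The map $\Phi_L$ differs from the identity by a map with Lipschitz constant $O(h)$. On a collar simplex, $(y,z)\mapsto\Phi_z(y)$ is an affine isometry up to $O(h^2)$, because the field is a unit normal of $\Sigma$. So all simplices remain regular, keep their orientations, and have defect $O(h)$.

It remains to match the topological triangulations. Each of $T^\pm$ differs from its linear version by a homeomorphism of $Y$ that preserves every cell. These two homeomorphisms extend to one of $Y\times[0,L]$ that preserves every product cell, by coning over the cells in order of dimension. Such a map preserves the orientation of each cell. After applying it to the collar, the triangulations fit together into a colored $h$-triangulation of $Q$ with defect $O(h)$. Lemma~\ref{lem:weights} finishes the proof.
\end{proof}

One planar region must be meshed directly. We use the following case of a theorem of Bishop \cite{Bishop}: \emph{a simple polygon whose interior angles are at least $30^\circ$ has a face-to-face triangulation, with added vertices, all of whose angles lie in $[30^\circ,75^\circ]$.}

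\begin{lemma}
\label{lem:plane}
A fixed plane Jordan region $P$, bounded by finitely many smooth arcs that meet at interior angles of $90^\circ$, is meshable.
\end{lemma}
\begin{proof}
Inscribe a polygon $P_\eta$ with sides of length comparable to $\eta$ and with the corners of $P$ among its vertices. Triangulate it by Bishop's theorem. Let $e$ be the displacement that carries each side perpendicularly to its arc. It is $O(\eta)$-Lipschitz on $\partial P_\eta$. Extend it to an $O(\eta)$-Lipschitz map of the plane, and interpolate linearly on each triangle.

On a boundary edge of length $l$, the interpolation error is $\lambda_0\lambda_1f(\lambda_1)$ in barycentric coordinates, where $f$ is smooth and $|f|+|f'|=O(l^2)$. Add this term on the adjacent triangle. The result $\tilde e$ is continuous, is smooth on each triangle with derivative $O(\eta)$, and equals $e$ on the boundary.

Fix $\eta$ so small that $\mathrm{id}+\tilde e$ is a homeomorphism onto $P$ whose derivative changes angles by less than $5^\circ$. Divide each triangle into $\lceil1/h\rceil^2$ similar triangles and map the vertices. For small $h$, all angles of the straight triangles lie in $[20^\circ,85^\circ]$, so zero weights give an $h$-mesh.
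\end{proof}

\section{The height function}
\label{sec:height}

Let $X$ be the complex in Theorem~\ref{thm:uniform}, scaled to be $C$-regular at scale one. We will cut it as in a handle decomposition \cite{Milnor}, using a function whose gradient is tangent to all faces.

The barycentric subdivision $X'$ is colored by dimension, and so it is a model complex whose polytope is the standard simplex. In a maximal simplex $(b_0,\dots,b_d)$ with barycentric coordinates $\lambda_i$, put $\ell=\sum_i i\lambda_i$. Relative to the vertex $b=b_k$, write a point as $b+x+y$, where
\[
x=\sum_{i<k}\lambda_i(b_i-b),\qquad y=\sum_{i>k}\lambda_i(b_i-b).
\]
If $b$ is the barycenter of $\sigma\in X$, a simplex at $b$ is given by a chain below $\sigma$ and an independent chain above $\sigma$. Near $b$, the complex $X'$ is thus the product of a cone of vectors $x$ and a cone of vectors $y$. We first make these factors orthogonal.

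\begin{lemma}
\label{lem:shear}
There is a chart $\Psi:X\to X$ that preserves every simplex and has the following property. Within a distance bounded below of each vertex of $X'$, the pullback $g$ of the flat metric is constant on each simplex and makes $x$ and $y$ orthogonal. Near the vertices of colors $0$ and $d$, $\Psi$ is the identity.
\end{lemma}
\begin{proof}
Let $0<\dim\sigma<d$, and let $b$ be the barycenter of $\sigma$. In a simplex of $X$ containing $\sigma$, with further vertices $v_j$, a point is $b+x+\sum_j\mu_j(v_j-b)$ with $x$ parallel to $\sigma$. Near $b$ the sum is the vector $y$. Let $\pi$ be the orthogonal projection onto the directions of $\sigma$. Displace the point by
\[
-\chi_1(x)\,\chi_2\Big(\sum_j\mu_j/\eta\Big)\sum_j\mu_j\,\pi(v_j-b).
\]
Here $\chi_1,\chi_2$ are smooth cutoffs equal to one near zero. They are fixed in barycentric coordinates, and narrow enough that the supports for different $\sigma$ are disjoint and miss all faces not containing $\sigma$.

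For fixed $\mu$, this is a compactly supported displacement of $x$ with Lipschitz constant $O(\eta)$. Choose $\eta$ bounded below so that this constant is at most $1/2$. Since $\mu$ is unchanged, the resulting map is a chart. The formula is consistent on shared faces. Near $b$ the map is affine, fixes $x$, and replaces $y$ by its component orthogonal to $\sigma$.
\end{proof}

From now on $X'$ carries the metric $g$. Let $s=|x|$ and $t=|y|$, measured in the metric at $b$.

Fix a smooth vector field $\xi$ on the standard simplex that is tangent to all faces, equals $y-x$ near each vertex, and has $\xi\ell>0$ away from the vertices. To obtain one, patch the fields $y-x$ to $\sum_{i<j}\lambda_i\lambda_j(b_j-b_i)$ with a partition of unity. Each nonconstant orbit runs from the lowest to the highest vertex of the open face containing it.

Fix also a smooth function $\beta$ with $\beta=0$ on $[0,2]$, $\beta'>0$ on $(2,\infty)$, and $\beta(r)=r$ for $r\ge3$.

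\begin{lemma}
\label{lem:height}
For every small $a$ that is bounded below, there are a tame function $\varphi$ on $X'$ and a number $\gamma\le1/100$, bounded below, such that:
\begin{enumerate}
\item[(a)] $\nabla\varphi$ is tangent to every face of $X'$;
\item[(b)] $\varphi=k+\gamma\big(\beta(t/a)-\beta(s/a)\big)$ on the set $s,t\le20a$ around each vertex of color $k$;
\item[(c)] $|\varphi-\ell|\le1/10$, and $\xi\varphi$ is positive and bounded below outside the \emph{cores} $\{s,t\le3a\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first arrange (b) and (c). Choose $R$ bounded below so that the sets $\{s,t\le2R\}$ are disjoint and lie where $g$ is constant and $\xi=y-x$. There $\ell=k+\ell_+(y)-\ell_-(x)$, where $\ell_\pm$ are linear on each simplex. For some $\nu$ bounded below,
\[
\nu t\le\ell_+\le t/\nu,\qquad \nu s\le\ell_-\le s/\nu.
\]
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\gamma=\nu a$ and $a_1=2^{d+4}a$, and define
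\[
f_+(y)=\chi(t/a_1)\,\gamma\beta(t/a)+\big(1-\chi(t/a_1)\big)\ell_+(y).
\]
Where the cutoff varies, $\gamma\beta(t/a)=\nu t\le\ell_+$. Hence the derivative of $f_+$ along the field $y$ is nonnegative, and it is at least $\nu t$ for $t\ge3a$. Define $f_-(x)$ in the same way, and near each vertex set
\[
\varphi_0=\ell+\chi(s/R)\chi(t/R)\big[(f_+-\ell_+)-(f_--\ell_-)\big].
\]
Elsewhere let $\varphi_0=\ell$. Where $s,t\le R$ we have $\varphi_0=k+f_+-f_-$, so $\xi\varphi_0\ge3\nu a$ outside the core. On the rest of $X'$, $\xi\ell$ is bounded below independently of $a$. The added term and its derivative along $\xi$ are $O(a)$. So for small $a$, $\varphi_0$ satisfies (c) with room to spare. It has the form (b) for $s,t\le a_1$. There its gradient is a combination of $x$ and $y$, and so is tangent to all faces.

To obtain (a), we construct $\varphi=\varphi_0+\psi$ over the skeleta, starting with $\psi=0$ on the edges. Suppose $\psi$ is tame on the $(j-1)$-skeleton, gives (a) there, and vanishes for $s,t\le a_{j-1}$. Let $F$ be a $j$-simplex, $j\ge2$.

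By (a), the gradients of $\varphi$ in the facets of $F$ agree where facets meet. They form a Lipschitz vector field $G$ on $\partial F$. The covector field $\omega=g(G,\cdot)-d\varphi_0$ is Lipschitz on $\partial F$ and restricts to $d\psi$ on each facet. Two points $p,p'\in\partial F$ are joined in $\partial F$ by a path of length $O(|p-p'|)$. Integration along this path gives
\[
\psi(p')-\psi(p)-\omega_p(p'-p)=O(|p-p'|^2).
\]
These are the hypotheses of Whitney's extension theorem \cite[Ch.~VI, Thm.~4]{Stein}. It yields $\tilde\psi$ on $F$, of bounded $C^{1,1}$ norm, with value $\psi$ and differential $\omega$ on $\partial F$. Thus $\nabla(\varphi_0+\tilde\psi)=G$ on $\partial F$, which is (a).

We apply two cutoffs that leave this boundary data unchanged. Put $a_j=a_{j-1}/2$, and near each vertex multiply $\tilde\psi$ by $1-\chi(s/a_j)\chi(t/a_j)$. This is harmless because $\psi$ and $\omega$ vanish for $s,t\le a_{j-1}$. Then multiply by $1-\prod_i(1-\chi(\lambda_i/\eta_j))$, the product being over the vertices of $F$. This factor is one near $\partial F$ and is supported within $O(\eta_j)$ of it. Since $\xi\lambda_i$ is at most a constant times $\lambda_i$ in absolute value, the derivative of this factor along $\xi$ has a bound depending only on $d$. Call the result $\psi$.

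Let $m_j$ be the maximum of $|\psi|+|\xi\psi|$ on the $j$-skeleton. As $\xi$ is tangent to $\partial F$, we have $m_j\le c\,m_{j-1}+O(\eta_j)$, where $c$ depends only on $d$. The implied constant depends on the earlier choices but not on $\eta_j$. Since $m_1=0$, we can choose $\eta_2,\dots,\eta_d$ in turn, each bounded below, so that $m_d$ is small enough to preserve (c). Finally $a_d=32a$, so (b) holds.
\end{proof}

Note that $\xi\varphi\ge0$ everywhere. Following orbits out of the vertices of color $0$ shows that $\{\varphi<4\gamma\}$ is the union of the open balls of radius $4a$ about them. The same holds for $\{\varphi>d-4\gamma\}$ and color $d$. The rest of $X'$ is divided into the following pieces:
\begin{align*}
Q_k&=\{k+4\gamma\le\varphi\le k+1-4\gamma\}, &&0\le k<d,\\
S_k&=\{|\varphi-k|\le4\gamma,\ s+t\le12a\}, &&0<k<d,\\
W_k&=\{|\varphi-k|\le4\gamma,\ s+t\ge12a\}, &&0<k<d.
\end{align*}
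Here $s$ and $t$ refer to the vertex of color $k$ in each maximal simplex. On the \emph{wall} $S_k\cap W_k$ we have $4a\le s,t\le8a$, and nearby $\varphi=k+\gamma(t-s)/a$. So the gradients of $\varphi$ and $s+t$ are orthogonal there.

\begin{lemma}
\label{lem:levels}
If $a$ is small, then each level set of $\varphi$ in $Q_k$ or $W_k$ is the image of a model complex under a chart.
\end{lemma}
\begin{proof}
We move along orbits of $\xi$. Up to a factor depending on $d$, $\xi\ell$ is at least the distance to the nearest vertex, and hence at least the distance from $\ell$ to the nearest integer. Integrating $d\ell/\xi\ell$ shows that an orbit segment avoiding the cores lasts at most a constant times $\log C$. The field $\xi$ depends only on $d$, so its flow over such times has bounded derivatives. By (c), such segments define charts between level sets of $\varphi$ and of $\ell$.

The piece $Q_k$ avoids the cores and contains the model complex $\{\ell=k+\frac12\}$. An orbit meets this set, or a given level of $\varphi$ in $Q_k$, exactly when it runs from a color at most $k$ to a color greater than $k$. This settles $Q_k$.

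Now consider $W_k\cap\{\varphi=\alpha\}$. Let $(s_*,t_*)$ be the value of $(s,t)$ where this level meets the wall, so that $32a^2\le s_*t_*\le36a^2$. By (b), the points of $\{\varphi=\alpha\}$ outside $W_k$ are those with $s<s_*$ and $t<t_*$. An orbit that starts or ends at a vertex of color $k$ misses $W_k$. Near such a vertex, the other orbits follow hyperbolas $st=\mathrm{const}$. Those with $st<s_*t_*$ are exactly the ones that meet $\{\varphi=\alpha\}$ outside $W_k$, and they cross $\{\ell=k\}$ within $O(a)$ of the vertex. All remaining orbits avoid the cores of color $k$. The flow therefore gives a chart from our level set to $\{\ell=k,\ st\ge s_*t_*\}$.

In each maximal simplex, $\{\ell=k\}$ is a pyramid with apex $b_k$ and base $\Pi_0=\{\ell=k,\ \lambda_k=0\}$. On $\Pi_0$, both $s$ and $t$ are bounded below. Our set consists of the points $b_k+r(p-b_k)$ with $p\in\Pi_0$ and
\[
\sqrt{s_*t_*/(s(p)t(p))}\le r\le1.
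\]
Rescaling $r$ gives a chart onto a model complex with polytope $\Pi_0\times[0,1]$.
\end{proof}

\section{The inductive step}
\label{sec:proof}

We now finish the proof of Theorem~\ref{thm:uniform}. Fix $a$, bounded below, as in the last two lemmas.

\begin{lemma}
\label{lem:saddle}
The pieces $S_k$ are meshable.
\end{lemma}
\begin{proof}
Consider the part around one vertex. Let $L_-$ and $L_+$ be the unit spheres of the two cones, and let $D_-(r)$ and $D_+(r)$ be their balls of radius $r$. Radial projection identifies the spheres with model complexes of simplices. For $r=a$ or $4a$, a radial map that is linear near the apex does the same for the balls. All have dimension less than $d$, so they are meshable by Lemma~\ref{lem:model}.

The three parts $\{s\le a\}$, $\{s\ge a,\ t\le a\}$ and $\{s,t\ge a\}$ of $S_k$ are
\[
D_-(a)\times D_+(4a),\qquad [a,4a]\times L_-\times D_+(a),\qquad aP\times L_-\times L_+,
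\]
where
\[
P=\{(s,t):\ s,t\ge1,\ |\beta(t)-\beta(s)|\le4,\ s+t\le12\}.
\]
The region $P$ is a fixed curved pentagon with right angles at $(1,1)$, $(4,1)$, $(8,4)$, $(4,8)$ and $(1,4)$. It is meshable by Lemma~\ref{lem:plane}.

In polar coordinates the metric is $ds^2+dt^2+s^2g_-+t^2g_+$, where $g_\pm$ are the metrics of $L_\pm$. In each of the three products, the factors are therefore orthogonal, and each is scaled by a Lipschitz function that is bounded above and below. The staircase product of flag subdivisions of $h$-meshes of the factors is thus a colored $h$-triangulation of defect $O(h)$. Hence all three parts are meshable.

The function $\varphi$ is independent of $t$ for $t\le2a$, and of $s$ for $s\le2a$. So $\{t=a\}\cong[a,4a]\times L_-\times L_+$ is a cut of the union of the last two parts, and $\{s=a\}\cong L_-\times D_+(4a)$ is a cut of $S_k$. Apply Lemma~\ref{lem:glue} twice.
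\end{proof}

\begin{lemma}
\label{lem:sweep}
The pieces $Q_k$ and $W_k$ are meshable.
\end{lemma}
\begin{proof}
Consider a layer $\alpha\le\varphi\le\alpha+\delta$ of one of these pieces. By Lemmas~\ref{lem:levels} and~\ref{lem:model}, its bottom has a colored $h$-triangulation of defect $O(h)$, with bounds independent of $\delta$. For $h\le\delta$, divide $[0,\delta]$ into intervals of length between $h$ and $2h$, and color the division points alternately $0$ and $1$. Form the staircase product.

Let $\Phi_z$ be the flow of $V=\nabla\varphi/|\nabla\varphi|^2$. This field is Lipschitz, and it is tangent to the faces of $X'$ and to the wall. So $(p,z)\mapsto\Phi_z(p)$ is a homeomorphism from the product onto the layer that takes faces to faces. Use it to place the vertices. For two vertices of one simplex,
\[
\Phi_z(p)-\Phi_{z'}(p')=(p-p')+(z-z')V(p)+O(\delta h).
\]
The vector $V(p)$ is normal to the bottom, and the metric changes by $O(\delta)$ across the layer. For small $\delta$ we therefore have a colored $h$-triangulation of defect $O(\delta)$, with a regularity bound independent of $\delta$. By Lemma~\ref{lem:weights}, the layer is meshable for a suitable $\delta$ that is bounded below.

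Divide the piece into such layers. The levels between them are cuts by Lemmas~\ref{lem:height} and~\ref{lem:levels}. One application of Lemma~\ref{lem:glue} joins all the layers.
\end{proof}

The wall is a level set of $s+t$. Around each vertex it is the product of $L_-\times L_+$ with an interval, so it is a cut of $S_k\cup W_k$. Apply Lemma~\ref{lem:glue} along the walls, and then along the levels $\varphi=k\pm4\gamma$, $0<k<d$. We conclude that $\{4\gamma\le\varphi\le d-4\gamma\}$ is meshable. Transferring by $\Psi$, we obtain an $h$-mesh, in the flat metric, of $X$ minus Euclidean balls of radius $r=4a$.

We fill each ball by coning its boundary triangulation from its center $v$. Give $v$ the weight $(1-2\mu_0)r^2$, where $\mu_0>0$ will be chosen small. Take $v$ as the origin. Let $\tau$ be a boundary simplex, with vertices $p_i$, weights $w_i$ and center $c$. Let $o$ be the foot of $v$ on the affine hull of $\tau$. Since $|p_i|=r$, the point $o$ is the circumcenter of $\tau$, and so $|c-o|=O(h)$.

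The center of the cone over $\tau$ projects to $c$, so it equals $c-\mu o$ for some $\mu$. Both $\langle c,p_i\rangle$ and $\langle o,p_i\rangle$ are $r^2+O(h^2)$. Equation \eqref{eq:center} reads
\[
2\langle c-\mu o,\,p_i\rangle=2(1-\mu_0)r^2-w_i,
\]
which gives $\mu=\mu_0+O(h^2)$. Now
\[
c-\mu o=\mu v+(1-\mu)\Big(c+\frac{\mu}{1-\mu}(c-o)\Big).
\]
The barycentric coordinates in $\tau$ of the point in parentheses differ from those of $c$ by $O(\mu)$. Fix $\mu_0$ small, and then $h$ small, both bounded below. Then the center of each cone has barycentric coordinates bounded below. The cones have height close to $r$, and they inherit the correct orientation from their bases.

By Lemma~\ref{lem:degree}, applied to the original simplices of $X$, we have a linear subdivision of $X$. Since $h$ is bounded below, all its simplices are centered at scale one. This proves Theorem~\ref{thm:uniform}.

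\section{Refinement strategy summary}
\label{sec:algo}

We now prove Theorem~\ref{thm:main}, taking $C=\rho$. The bounds in Theorem~\ref{thm:uniform} do not depend on how many simplices meet along a face. We can therefore apply it once, to a complex that contains every element shape up to rounding.

Replace $\T$ by its barycentric subdivision, which is colored and has bounded quality measure. For each vertex $v$, let $r_v$ be the largest power of two that does not exceed the length of the shortest edge at $v$. Let $r(x)$ be the piecewise linear interpolant of these values. Each element is regular at scale $r(x)$ for every one of its points $x$.

Let $\epsilon>0$ be small. Label an edge $vv'$, where $v$ has the lower color, with two numbers: $r_{v'}/r_v$, and $|v-v'|^2/r_v^2$ rounded to a multiple of $\epsilon$. The \emph{label} of a simplex consists of its colors and the labels of its edges. Only finitely many labels occur among all meshes with $\rho(\T)\le\rho$.

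A label determines, up to a common scale, the function $r$ and a flat metric with the rounded edge lengths. It thus determines the quotient of this metric by $r^2$. That quotient is a metric on the standard simplex, with bounds independent of $\epsilon$, and its restriction to a face depends only on the label of the face. Take one standard $d$-simplex for each label that occurs, and identify faces with equal labels. This gives a model complex $U$ with a metric.

By Theorem~\ref{thm:uniform} and Lemmas~\ref{lem:model} and~\ref{lem:degree}, $U$ has a colored linear subdivision that is regular at scale $h$ and has defect $O(h)$. These bounds are independent of $\epsilon$. Copy the subdivision to each element according to its label. Neighboring elements agree on their common face, since that face has a single label.

In the Euclidean metric, a resulting simplex near $x$ is $B$-regular at scale $hr(x)$, with $B$ bounded independently of $h$ and $\epsilon$. Its defect is $O(h+\epsilon)$. Give a vertex at $x$ of color $i$ the weight
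\begin{equation}
h^2r(x)^2M^{i-d-1},\qquad M=4B^4.
\label{eq:final}
\end{equation}
Over one simplex, $r^2$ varies by a factor $1+O(h)$. Fix $h$ and $\epsilon$ small and bounded below. By Lemmas~\ref{lem:weights} and~\ref{lem:stable}, every simplex is then centered at its own scale. Let $\T^*$ be the flag subdivision. By Lemma~\ref{lem:flag}, it consists of exact orthoschemes.

An element of $\T^*$ that contains $x$ is regular at scale $r(x)$, because $h$ is bounded below. This bounds $\rho(\T^*)$. Comparing volumes bounds the number of parts in each original element.

The table is the subdivision of $U$, listed by label. Given the table, the algorithm is as follows.
\begin{enumerate}
\item Subdivide $\T$ barycentrically, and compute the numbers $r_v$ and the labels.
\item Copy the table entry for each label into its simplex.
\item Assign the weights \eqref{eq:final}, and solve \eqref{eq:center} for the center of each simplex.
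\item Output the flag subdivision.
\end{enumerate}
Counting the extraction of a binary exponent as one operation, this takes a bounded number of operations per element. The only data needed from outside an element are the numbers $r_v$, which depend on the elements touching it. This concludes the proof of Theorem~\ref{thm:main}.

\section{A lower bound}
\label{sec:lower}

Some power of $\rho$ is necessary in Theorem~\ref{thm:main}. The proof adapts the well-known quadratic example in the plane; see \cite{BE}.

\begin{theorem}
For each $d\ge2$ there is a $c>0$ with the following property. For all large $\rho$, there is a mesh $\T$ in $\R^d$ with $\rho(\T)\le\rho$ such that every refinement without obtuse dihedral angles has at least $c\rho^{1/3}$ times as many elements as $\T$.
\end{theorem}
\begin{proof}
First let $d=2$. Divide $[0,1]\times[0,1/(4n)]$ into $n$ equal horizontal strips. In the lowest strip, join the upper left corner to the points $(j/n,0)$, $1\le j\le n$. Split each other strip by a diagonal. This mesh has $3n-1$ elements and $\rho(\T)\le16n^3$.

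In a nonobtuse refinement, each vertex that is not on the top, left or right side has an edge leaving it within $45^\circ$ of the upward direction. Follow such edges from each point $(j/n,0)$, $0<j<n$. The paths drift sideways by at most $1/(4n)$, so they are disjoint and reach the top. Each meets all $n+1$ horizontal lines at vertices. The refinement thus has at least $n^2-1$ vertices.

For $d>2$, join each triangle to the coordinate unit vectors $e_3,\dots,e_d$. The number of elements is unchanged, and $\rho(\T)$ is at most a constant times $n^3$. Faces of nonobtuse simplices are nonobtuse \cite{BKKS}, so the planar count still applies. In all cases the refinement has at least $(n^2-1)/(d+1)$ elements. Take $n$ proportional to $\rho^{1/3}$.
\end{proof}

\section{Open questions}

The worst-case refinement factor lies between two powers of $\rho$, but our exponent $E$ grows rapidly with $d$, and we have not estimated it. The best exponent is unknown. For practical use, the main question is whether a table of moderate size exists for good tetrahedral meshes. Section~\ref{sec:algo} needs only a centered subdivision of one finite complex, so such a table could be sought by numerical optimization.

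Our bound deteriorates for very thin elements. In the plane there are size bounds that are polynomial in the number of input vertices and independent of the geometry \cite{BMR,BishopPSLG}. We do not prove such a bound in higher dimensions. It would seem to require versions of Lemmas~\ref{lem:weights} and~\ref{lem:glue} for simplices whose legs have very different lengths.

Finally, Corollary~\ref{cor:fem} concerns linear elements and scalar conductivity. Our construction needs the metrics of adjacent cells to agree on their common face, and this can fail for the metric defined by a discontinuous conductivity tensor. It would be interesting to know which such tensors admit well-shaped meshes of linear size with diagonally dominant stiffness matrices.

\end{document}
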